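# Probe-Curator: Nearly Tight First-Order Rollout Complexity of Learned Curricula for Smooth Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods for reinforcement learning (RL) post-training learn a *curator* that selects problems by their estimated policy improvement. The curator must learn from rollouts as noisy as the actor's, so it is unclear whether it can learn fast enough to help. We answer this question for smooth, possibly nonconvex objectives with arbitrary interference between problems. Let $d$ be the effective dimension of the gradient noise, and let the curator range over $e^m$ sampling rules that keep one candidate in $k$. Under second-moment and sub-Gaussian noise conditions, policy gradient with our curator uses

$$O\!\left(\frac{d}{\epsilon^2}+\frac{\sqrt{kmd}}{\epsilon^3}+\frac{m}{\epsilon^4}\right)$$

rollouts to reach a policy at which the best rule's first-order improvement rate is at most $\epsilon\le 1/k$ in expectation. Smoothness and noise scales are suppressed here, and the number of problems does not enter. In the stochastic-gradient oracle model, we prove a lower bound for all adaptive algorithms that matches up to a factor $\log k$, for $m$ between polylogarithmic size and order $d/\log(kd)$. For $d$ at least logarithmic, algorithms that sample uniformly and use only the gradients need order $d/\epsilon^4$ rollouts in the worst case. Thus **the size of the curator replaces the dimension of the actor in the leading term**. Our optimality criterion is local and does not compare entire training trajectories.

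## 1 Introduction

The choice of training problems strongly affects the cost of RL post-training. Actor-Curator (Gu et al., 2026) makes this choice with a small network trained alongside the actor. The network is rewarded with an importance-sampling estimate of the improvement produced by each update. Its analysis bounds the dynamic regret of a tabular curator against the utilities met during the run. That bound does not count the rollouts needed to train the actor, and interference through shared parameters is left open.

There is reason to doubt that such a curator can pay for itself. The utility of a problem is the inner product between its gradient and the gradient of the objective. Both vectors are unknown and high-dimensional. If the curator had to estimate the second one accurately, the actor could simply follow that estimate.

We show that no accurate estimate is needed. Our method, **Probe-Curator**, scores fresh rollouts against a *probe* gradient that may be almost pure noise. Averaging over the probe and averaging over the scored rollouts reduce the variance multiplicatively. The dimension-dependent cost of learning the curator is therefore proportional to $\sqrt{md}$, the **geometric mean** of the curator's size and the actor's noise dimension.

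The table gives the resulting rollout counts, up to a common smoothness and noise factor. It assumes the conditions of Section 2 and $\epsilon\le1/k$. The lower bounds need the parameter ranges of Section 4.

| Problem selection | Upper bound | Worst-case lower bound |
|---|---|---|
| Uniform, using gradients only | $d/\epsilon^4$ | $d/\epsilon^4$ |
| Best curator supplied for free | $d/\epsilon^2$ | not studied |
| **Learned curator** | $d/\epsilon^2+\sqrt{kmd}/\epsilon^3+m/\epsilon^4$ | the same, with $m/\log k$ for $m$ |

Our contributions are:

- **The cost of learning a curator.** At a fixed policy with $\|\nabla J\|^2\le1/k$, finding an $\epsilon$-optimal curator takes order $\sqrt{kmd}/\epsilon+m/\epsilon^2$ rollouts. This is tight up to $\log k$ in the range of Theorem 3.
- **An end-to-end guarantee under interference.** We bound the total number of rollouts for any smooth actor satisfying our noise conditions. The bound needs no variation budget, and it improves to order $\epsilon^{-2}$ when the best curator changes a bounded number of times, up to a logarithm.
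- **A lower bound for every actor and curator.** In the oracle model, all three terms are necessary, even for algorithms that see full gradients and choose problems and parameters freely.

## 2 Problem formulation

### 2.1 RL post-training setting

Let $\mu$ be the evaluation distribution on a problem bank $\mathcal X$, which may be infinite. The actor has parameters $\theta$ and expected reward $J(\theta)$. A **rollout** on problem $x$ at $\theta$ returns a fresh random vector $G$ with mean $g_x(\theta)$, where

$$\mathbb E_{x\sim\mu}\,g_x(\theta)=\nabla J(\theta).$$

For policy gradient, $G=\hat A\,\nabla\log\pi_\theta(y\mid x)$, where $y$ is a sampled solution and $\hat A$ is its advantage.

**Assumption 1.** The gradient of $J$ is $L$-Lipschitz, and $\sup J-J(\theta^1)\le\Delta$ at the initial point $\theta^1$.

### 2.2 Curators and training dynamics

A **curator** is a density $p$ with respect to $\mu$, with $0\le p\le k$ for a fixed $k\ge2$. It is implemented by two-stage sampling: draw a candidate from $\mu$ and keep it with probability $p(x)/k$. Rejected candidates are not rolled out.

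We fix a class $\mathcal P$ of at most $e^m$ curators, where $m\ge1$. The class contains the constant density $\mathbf 1$, which we call uniform sampling. For example, a network stored in $O(m)$ bits gives such a class. Define

$$g_p=\mathbb E_{x\sim p\mu}\,g_x,\qquad \zeta_p=g_p-\nabla J,\qquad \Sigma_p=\mathbb E_{x\sim p\mu}\big[(G-\nabla J)(G-\nabla J)^\top\big].$$

**Assumption 2.** There are $\sigma,d\ge1$ such that, for every $\theta$ and $p\in\mathcal P$:

- (a) $\|\zeta_p\|\le1$;
- (b) $\Sigma_p\preceq\sigma^2I$ and $\operatorname{tr}\Sigma_p\le\sigma^2d$;
- (c) for $x\sim\mu$ and all real $z$, $\ \mathbb E\exp(z\langle G-\nabla J,\zeta_p\rangle)\le\exp(z^2\sigma^2/2)$.

Part (a) fixes the scale of the rewards. In part (b), $d$ is the effective dimension of the noise. With bounded advantages, (b) follows from bounds on the norm and trace of the Fisher matrix under each curator. Part (c) holds whenever the gradient noise is $\sigma$-sub-Gaussian.

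### 2.3 Curriculum learning as closing the curation gap

A small step of size $\eta$ on problems from $p$ improves $J$ by $\eta U_\theta(p)$ to first order, where

$$U_\theta(p)=\langle g_p,\nabla J\rangle=\|\nabla J\|^2+X_\theta(p),\qquad X_\theta(p)=\langle\zeta_p,\nabla J\rangle.$$

The utility $U_\theta(p)$ counts the effect on every problem in the bank. The term $X_\theta(p)$ is its excess over uniform sampling. The **curation gap** is

$$\operatorname{Gap}(\theta)=\max_{p\in\mathcal P}U_\theta(p).$$

Our goal is a policy with gap at most $\epsilon$. Since $\mathbf 1\in\mathcal P$,

$$\|\nabla J\|^2\le\operatorname{Gap}\le\|\nabla J\|^2+\|\nabla J\|.$$

Uniform policy gradient therefore reaches this goal with $O(L\Delta\sigma^2d/\epsilon^4)$ rollouts (Ghadimi and Lan, 2013).

### 2.4 Challenges of learning the curator

- **Credit assignment.** The improvement that a problem receives from an update differs from the improvement that it causes.
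- **High-dimensional noise.** The inner product of two rollout gradients can have variance of order $\sigma^4d$.
- **Non-stationarity.** The best curator may change after every actor update.

## 3 Method

### 3.1 Overview of the training loop

Each iteration uses $3n$ rollouts to update the curator and $B$ rollouts to update the actor. All rollouts are independent draws at the current policy.

> **Algorithm 1: Probe-Curator**
>
> Let $q^0$ be uniform on $\mathcal P$. For $t=1,\dots,T$:
>
> 1. **Probe.** Roll out $n$ problems from $\mu$. Let $\hat h$ be their mean gradient.
> 2. **Score.** Roll out $n$ further pairs $(x_i,G_i)$, $(x_i',G_i')$ from $\mu$. Set $y_i=\langle G_i-G_i',\hat h\rangle$.
> 3. **Curator update.** Set $\tilde q^t=(1-\alpha)q^{t-1}+\alpha q^0$ and $q^t(p)\propto\tilde q^t(p)W(p)$, where
> $$W(p)=\prod_{i=1}^n\Big(1+\beta p(x_i)y_i+\tfrac12\beta^2p(x_i)^2y_i^2\Big).$$
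> 4. **Actor update.** Draw $p^t\sim q^t$ and roll out $B$ problems from $p^t\mu$. With $\bar G$ their mean gradient, set $\theta^{t+1}=\theta^t+\eta\bar G$.
>
> Return $\hat\theta$, chosen uniformly from $\theta^1,\dots,\theta^T$.

### 3.2 Reciprocal policy improvement as the learning signal

For a policy-gradient rollout and any direction $h$,

$$\frac{\mathrm d}{\mathrm dz}\Big|_{z=0}\ \frac{\pi_{\theta+zh}(y\mid x)}{\pi_\theta(y\mid x)}\,\hat A=\langle G,h\rangle .$$

So the scores are derivatives of the importance-sampling estimate used by Gu et al. (2026). Each rollout needs one forward-mode pass, and no per-problem gradient is stored.

The choice of direction matters. Actor-Curator takes $h=\bar G$, the update computed from the batch being scored. If that batch consists of $B$ independent rollouts from $p\mu$, then

$$\mathbb E[\langle G_i,\bar G\rangle\mid x_i=x]=\Big(1-\frac1B\Big)\langle g_x,g_p\rangle+\frac1B\,\mathbb E[\|G\|^2\mid x].$$

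The first term measures agreement with $g_p$ instead of $\nabla J$. The second comes from reusing the rollouts, and is missed if the updated policy is treated as fixed. It can be of order one at $B\approx\sigma^2d$, while the utilities to be resolved are of order $\epsilon$.

With an independent uniform probe, the mean is exactly $\langle g_x,\nabla J\rangle$. To first order, the benefit that $x$ receives from a uniform update equals the benefit that an update on $x$ gives the bank.

### 3.3 Mirror descent over the curator class

Step 3 is an entropic mirror step. Its second-order factor, borrowed from Catoni (2012), handles scores that have only two moments. Given an accuracy $\epsilon$ and a complexity budget $\bar m$, set

$$n=\Big\lceil\sigma^2\max\Big\{\frac{16\sqrt{k\bar md}}{\epsilon},\ \frac{128\,\bar m}{\epsilon^2}\Big\}\Big\rceil,\qquad \beta=\frac{\epsilon}{8\sigma^2(1+2k\sigma^2d/n)}.\tag{1}$$

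**Theorem 1 (Learning a curator).** *Suppose Assumption 2 holds. Run steps 1–3 once at a policy $\theta$, from the uniform prior, using (1) with $\bar m=m$. A curator $\hat p$ drawn from the result satisfies*

$$\mathbb E\big[\operatorname{Gap}(\theta)-U_\theta(\hat p)\big]\le\frac\epsilon4\big(1+k\|\nabla J(\theta)\|^2\big).$$

*The same bound holds if $\hat p$ maximizes $W$ over $\mathcal P$.*

The proof is in Appendix A. The square root in (1) has a simple source. The probe has squared error $\sigma^2d/n$. Comparing $e^m$ curators on $n$ further rollouts multiplies this by $k\sigma^2m/n$. The product is below $\epsilon^2$ once $n\approx\sigma^2\sqrt{kmd}/\epsilon$.

### 3.4 End-to-end guarantee

Let $\epsilon\le1/k$ and $L\Delta\ge\epsilon^2$, and set

$$T=\lceil96L\Delta/\epsilon^2\rceil,\qquad\eta=\epsilon/(12L),\qquad B=\lceil\sigma^2d\rceil.$$

For an integer $1\le S\le T$, take $\alpha=S/T$ and use (1) with $\bar m=\frac ST\big(m+\log\frac{eT}S\big)$.

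**Theorem 2 (Total rollouts).** *Suppose Assumptions 1 and 2 hold, with the parameters above.*

*(a) With $S=T$, Algorithm 1 achieves $\mathbb E\operatorname{Gap}(\hat\theta)\le\epsilon$ using*

$$O\Big(L\Delta\sigma^2\Big(\frac d{\epsilon^2}+\frac{\sqrt{kmd}}{\epsilon^3}+\frac m{\epsilon^4}\Big)\Big)\ \text{ rollouts.}$$

*(b) Suppose maximizers of $U_{\theta^1},\dots,U_{\theta^T}$ can be chosen, each from the history before its iteration, so that they always form at most $S$ constant pieces. Then the same accuracy is achieved using*

$$O\Big(\frac{\sigma^2}{\epsilon^2}\Big(L\Delta\,d+kS\big(m+\log\tfrac{eT}S\big)\Big)\Big)\ \text{ rollouts.}$$

The proof is in Appendix B. Part (a) places no restriction on how the utilities change.

## 4 Optimality results

We use the standard stochastic-gradient oracle model. An algorithm knows $\mu$, $\mathcal P$ and all constants. In each round it chooses any $\theta$ and any problem $x$, and observes the whole vector $G$. It may be randomized and use unlimited computation.

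Below, $c,C>0$ are absolute constants, and

$$\tilde m=m/\log k,\qquad Q=L\Delta\sigma^2d/\epsilon^4.$$

### 4.1 Main lower bounds

**Theorem 3.** *Let $k\ge2$, $\sigma\ge1$, $\epsilon\le1/k$ and $2\log k\le m\le d/(C\log(kd))$. There are a bank and a class $\mathcal P$ for which the following hold.*

*(a) Consider any algorithm that makes at most*

$$c\sigma^2\Big(\frac{\sqrt{k\tilde md}}\epsilon+\frac{\tilde m}{\epsilon^2}\Big)$$

*rollouts at a fixed $\theta$ and outputs a density $\hat p\le k$. On some instance satisfying Assumption 2 and $\|\nabla J(\theta)\|^2\le1/k$, it has $\mathbb E[\operatorname{Gap}(\theta)-U_\theta(\hat p)]\ge c\epsilon$.*

*(b) Suppose also that $L\Delta\ge C\epsilon^2$ and $\tilde m\ge C\log Q$. Consider any algorithm that makes at most*

$$c\,L\Delta\sigma^2\Big(\frac d{\epsilon^2}+\frac{\sqrt{k\tilde md}}{\epsilon^3}+\frac{\tilde m}{\epsilon^4}\Big)$$

*rollouts and outputs $\hat\theta$. On some instance satisfying Assumptions 1 and 2, it has $\operatorname{Gap}(\hat\theta)\ge c\epsilon$ with probability at least $1/3$.*

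For fixed $k$, these bounds match Theorems 1 and 2(a) up to constants. We prove them in Appendices C and D.

### 4.2 Separation from uniform sampling

Call an algorithm **blind** if its problems are drawn from $\mu$ and it sees their gradients but not their identities. This covers uniform policy gradient with any step sizes, batch sizes, momentum or preconditioner.

**Theorem 4.** *Let $\sigma\ge1$, $\epsilon\le1/2$, $L\Delta\ge C\epsilon^2$ and $d\ge C\log Q$. There is a family of instances satisfying Assumptions 1 and 2, with $k=|\mathcal P|=2$, such that:*

- *every blind algorithm with at most $cQ$ rollouts has $\operatorname{Gap}(\hat\theta)\ge c\epsilon$ with probability at least $1/3$ on some instance;*
- *on every instance, one fixed curator is best at all $\theta$, so Theorem 2(b) applies with $S=1$.*

### 4.3 Interpretation and analysis

**Three costs.** The term $d/\epsilon^2$ pays for the actor's updates. The term $m/\epsilon^4$ pays for comparing curators even when their gradients are known. The middle term arises because both sides of the inner product are unknown.

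**Curator size.** When $k\bar m\ll d\epsilon^2$ and $d$ is large, the curator uses a vanishing fraction of all rollouts. At the largest $m$ allowed in Theorem 3(b), the lower bound is within logarithmic factors of uniform sampling. So a worst-case gain beyond logarithms requires a curator smaller than the actor's noise dimension.

**Ordinary stationarity.** Suppose the class has a margin $\kappa>0$, meaning $\max_pX_\theta(p)\ge\kappa\|\nabla J(\theta)\|$ for all $\theta$. Then Theorem 2 gives $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon/\kappa$.

## 5 Related work

**Curriculum learning for RL.** Graves et al. (2017) treat learning progress as a bandit reward, and Gu et al. (2026) combine this idea with a neural curator. Rajaraman et al. (2026) prove gains from autocurricula using boosted ensembles under realizability. They list online policy gradient as an open direction. Mousavi-Hosseini and Erdogdu (2026) give nearly optimal policy-gradient bounds for linear autoregressive models with a margin. Our bounds cover general smooth actors, at the price of a local criterion.

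**Gradient-based data selection.** Scoring data by alignment with a target gradient is established practice (Ren et al., 2018; Fan et al., 2024; Yang et al., 2026). Ko et al. (2024) use the symmetry of influence to obtain such scores from forward passes. Du et al. (2026) identify a low gradient signal-to-noise ratio as an obstacle to training selection networks. The alignment score is thus not new. We contribute its rollout complexity with a learned selector, and its near-optimality among all algorithms in the oracle model.

**Statistical limits.** Kong and Valiant (2018) show that learnability can be estimated from about $\sqrt d$ samples, long before learning is possible. Kong et al. (2020) extend this to optimal policy values. Xu and Tewari (2022) compare oracle and adaptive curricula in multitask regression. Our geometric-mean term uses the same high-dimensional effect as Kong and Valiant, here to select from a class of curators.

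**Proof techniques.** The mixing step in Algorithm 1 is fixed share (Herbster and Warmuth, 1998). Our block structure resembles the contextual-bandit lower bound of Agarwal et al. (2012). The chain in Appendix D adapts Carmon et al. (2020) and Arjevani et al. (2023). Their models have no choice of data, and the new ingredient here is the hidden-direction game of Appendix C.

## 6 Limitations

The curation gap is a first-order criterion. A curriculum that accepts a short-term loss can do better over a long horizon (Lessard et al., 2019; Pappalardo et al., 2026), and we do not compete with such curricula.

The lower bounds concern stochastic-gradient oracles. Their instances are not built from explicit language-model policies, and the individual mean updates $g_x$ need not be gradient fields. A factor $\log k$ separates the upper and lower bounds, and we do not prove that the dependence on $S$ is optimal.

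We count rollouts only. Sampling from $q^t$ or maximizing $W$ may be computationally hard for a neural class. The parameter choices use the constants in Assumptions 1 and 2, and we report no experiments.

## 7 Conclusion

Under our assumptions, a small curator can learn which problems help from far fewer rollouts than an accurate gradient estimate requires. Its size then replaces the actor's noise dimension in the leading term of the training cost. In the oracle model and parameter range of Theorem 3, no other actor or curator improves the resulting three-term bound by more than a factor of order $\log k$.

## Appendix A: Curator analysis

### A.1 One-step bound

The choices in (1) give

$$\frac{\bar m}{n\beta}=\frac{8\sigma^2\bar m}{n\epsilon}+\frac{16k\sigma^4d\bar m}{n^2\epsilon}\le\frac\epsilon8.\tag{2}$$

**Lemma 1.** *Fix $\theta$, a prior $\tilde q$ with full support, and $p_*\in\mathcal P$. Let $q\propto\tilde qW$, and write $h=\nabla J(\theta)$ and $X=X_\theta$. Then*

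$$\mathbb E\Big[X(p_*)-\sum_pq(p)X(p)\Big]\le\frac1{n\beta}\,\mathbb E\log\frac{q(p_*)}{\tilde q(p_*)}+\frac\epsilon8+\frac{k\epsilon}4\|h\|^2.$$

**Proof.** Given $\hat h$, the variables $p(x_i)y_i$ are independent with mean $\langle\zeta_p,\hat h\rangle$. Since $p^2\le kp$, and $G_i'-h$ is centered and independent of $(x_i,G_i)$, their second moment is at most

$$k\,\hat h^\top(\Sigma_p+\Sigma_{\mathbf 1})\hat h\le2k\sigma^2\|\hat h\|^2.$$

For every real $z$ we have $\log(1+z+z^2/2)\ge z-z^2/2$. For $z\ge0$ this follows from $\log(1+z)\ge z-z^2/2$. For $z<0$ it follows from $e^z\le1+z+z^2/2$. With $V=n\beta^2k\sigma^2\|\hat h\|^2$, we obtain

$$\mathbb E[W(p)\mid\hat h]\le e^{n\beta\langle\zeta_p,\hat h\rangle+V},\qquad \mathbb E\log W(p_*)\ge n\beta X(p_*)-\mathbb EV.\tag{3}$$

Let $\Omega=\log\sum_p\tilde q(p)W(p)e^{-n\beta X(p)}$. Apply Jensen's inequality first given $\hat h$ and then over $\hat h$. Assumption 2(c) gives

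$$\mathbb E\,\Omega\le\mathbb EV+\log\sum_p\tilde q(p)\,\mathbb Ee^{n\beta\langle\zeta_p,\hat h-h\rangle}\le\mathbb EV+\tfrac12n\beta^2\sigma^2.\tag{4}$$

The normalizer of $q$ equals $W(p_*)\tilde q(p_*)/q(p_*)$. Hence

$$-n\beta\sum_pq(p)X(p)\le\log\sum_pq(p)e^{-n\beta X(p)}=\Omega-\log W(p_*)+\log\frac{q(p_*)}{\tilde q(p_*)}.$$

Take expectations, use (3) and (4), and divide by $n\beta$. Since $\mathbb E\|\hat h\|^2\le\|h\|^2+\sigma^2d/n$, the terms other than the logarithm total at most

$$\beta\sigma^2\Big(\frac12+\frac{2k\sigma^2d}n\Big)+2\beta k\sigma^2\|h\|^2\le\frac\epsilon8+\frac{k\epsilon}4\|h\|^2.\qquad\square$$

### A.2 Proof of Theorem 1

Let $p_*$ maximize $X$. Under the uniform prior, $\log(q(p_*)/\tilde q(p_*))\le m$. Lemma 1 and (2) give the claim.

If $\hat p$ maximizes $W$, keep only its term in $\Omega$. This gives

$$-n\beta X(\hat p)\le\Omega-\log W(\hat p)+m\le\Omega-\log W(p_*)+m,$$

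and the rest of the proof of Lemma 1 applies unchanged. $\square$

## Appendix B: End-to-end analysis

We prove Theorem 2. Write $h^t=\nabla J(\theta^t)$ and $X^t=X_{\theta^t}$. Let $p_*^t$ be maximizers of $X^t$ forming at most $S$ constant pieces. When $S=T$, any maximizers qualify.

**Curator.** On each sample path, split pieces if necessary so that there are exactly $S$. At the start of a piece, $\tilde q^t(p_*^t)\ge\alpha e^{-m}$. Inside a piece, $\tilde q^t(p_*^t)\ge(1-\alpha)q^{t-1}(p_*^t)$. Telescoping gives

$$\sum_t\log\frac{q^t(p_*^t)}{\tilde q^t(p_*^t)}\le S\Big(m+\log\frac TS\Big)+(T-S)\log\frac T{T-S}\le T\bar m,$$

where the term with $T-S$ is zero if $S=T$. Apply Lemma 1 conditionally on the history before each iteration. Using (2) and $k\epsilon\le1$,

$$\frac1T\sum_t\mathbb E\big[X^t(p_*^t)-X^t(p^t)\big]\le\frac\epsilon4+\frac1{4T}\sum_t\mathbb E\|h^t\|^2.\tag{5}$$

**Actor.** Given $\theta^t$ and $p^t$,

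$$\mathbb E\|\bar G\|^2\le\|g_{p^t}\|^2+\sigma^2d/B\le2\|h^t\|^2+3.$$

Smoothness gives

$$\mathbb E[J(\theta^{t+1})-J(\theta^t)]\ge\eta\,\mathbb E\big[(1-L\eta)\|h^t\|^2+X^t(p^t)\big]-\tfrac32L\eta^2.$$

Summing over $t$,

$$\frac1T\sum_t\mathbb E\Big[\tfrac{11}{12}\|h^t\|^2+X^t(p^t)\Big]\le\frac\Delta{\eta T}+\frac32L\eta\le\frac\epsilon4.\tag{6}$$

**Combination.** Adding (5) and (6) bounds the average of $\mathbb E[\frac12\|h^t\|^2+X^t(p_*^t)]$ by $\epsilon/2$. Since $X^t(p_*^t)\ge X^t(\mathbf 1)=0$, this quantity is at least half the expected gap. Therefore $\mathbb E\operatorname{Gap}(\hat\theta)\le\epsilon$.

The algorithm uses $T(B+3n)$ rollouts. For (a), substitute $\bar m=m+1$. For (b), use $\sqrt{k\bar md}/\epsilon\le d+k\bar m/\epsilon^2$. $\square$

If the best curator is supplied for free, (6) alone gives the second row of the table in Section 1.

## Appendix C: The hidden-direction game

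### C.1 Setup

Under the hypotheses of Theorem 3, put

$$b=\lfloor\tilde m/2\rfloor,\qquad r=\lfloor d/b\rfloor,\qquad D=br,\qquad\ell=\lfloor k/2\rfloor.$$

Then $b\ge\tilde m/4$, $\ell\ge k/4$ and $d/2\le D\le d$. Taking $C$ large makes $r$ at least any desired constant multiple of $\log(kd)$.

For $j\le b$ and $i\le\ell$, draw independent vectors $w_{j,i}\sim N(0,I_r/r)$. For each block $j$, independently draw a uniform index $i_j\le\ell$ and a uniform sign $s_j$. The hidden direction is

$$v=b^{-1/2}(s_1w_{1,i_1},\dots,s_bw_{b,i_b})\in\mathbb R^D.$$

In each of $n$ rounds, a player requests a pair $(j,i)$ and observes

$$w_{j,i}+\sigma Z\qquad\text{and}\qquad\epsilon v+\sigma Z',$$

where $Z$ and $Z'$ are fresh standard Gaussian vectors.

We may reveal all observations of the second kind at the start. Their rescaled average in block $j$ is a sufficient statistic, and the residuals become part of the player's random seed. Set

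$$H_j=s_jw_{j,i_j}+N\big(0,I_r/(\lambda r)\big),\qquad\lambda=\frac{n\epsilon^2}{\sigma^2D},\qquad\nu=\frac1{\sigma^2r}.$$

The prior, $H_j$ and one requested observation have precisions $r$, $\lambda r$ and $\nu r$, respectively.

Let $\mathcal F$ be generated by the seed, all observations and the indices $i_1,\dots,i_b$. The player does not see these indices during play. The prior and likelihood factor over blocks, so the blocks are independent given $\mathcal F$.

Let $\mathcal E$ be the event that

$$|\langle w_{j,i},w_{j,i'}\rangle-\mathbb 1\{i=i'\}|\le\tfrac14\quad\text{for all }j,i,i'.$$

Gaussian tail bounds give $\Pr(\mathcal E^c)\le2b\ell^2e^{-c'r}$ for an absolute $c'>0$. We may therefore take this probability to be below any fixed constant.

### C.2 The signs stay hidden

**Lemma 2.** *Let $\bar s_j=\mathbb E[s_j\mid\mathcal F]$. For every $a\ge1$,*

$$\frac1b\sum_j\mathbb E|\bar s_j|\le\frac2a+3\delta,\qquad\text{where }\ \delta^2=\frac{n\epsilon^2}{4\sigma^2b}\min\Big\{1,\frac{a^2n}{\sigma^2\ell D}\Big\}.$$

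*In particular, the left side is below any prescribed constant if $n\le c\sigma^2\max\{\sqrt{\ell bD}/\epsilon,\ b/\epsilon^2\}$ and $c$ is small enough.*

**Proof.** Generate in advance a stack of observations for each pair $(j,i)$. Let $n_1=\lfloor a^2n/(b\ell)\rfloor$. Fix $j$, and condition on the seed and on all variables of the other blocks.

Let $P_{i,s}$ be the joint law of $H_j$ and the stacks of block $j$ when $(i_j,s_j)=(i,s)$. Let $P_0$ have the same two marginals, with $H_j$ independent of the stacks. This law does not depend on $(i,s)$.

Let $\mathcal T_i$ be generated by $H_j$, the first $n_1$ entries of stack $i$, and all other stacks of block $j$. On $\mathcal T_i$, the divergence $\mathrm{KL}(P_{i,s}\|P_0)$ is the mutual information between $H_j$ and those $n_1$ entries. It equals

$$\frac r2\log\frac{1+\lambda}{1+\lambda/(1+\nu n_1)}\le\frac{r\lambda}2\min\{1,\nu n_1\}\le2\delta^2.$$

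By Pinsker's inequality, $P_{i,s}$ and $P_0$ are within total variation $\delta$ on $\mathcal T_i$.

Let $E_i$ be the event that the player requests entry $n_1+1$ of stack $i$ among its first $an/b$ requests to block $j$. This event belongs to $\mathcal T_i$. At most $\ell/a$ of the events $E_i$ can occur together, so $\frac1\ell\sum_iP_0(E_i)\le1/a$. It follows that $\Pr(E_{i_j})\le1/a+\delta$.

At most $b/a$ blocks receive more than $an/b$ requests. Let $O_j$ be the event that $(j,i_j)$ is requested more than $n_1$ times. Removing the conditioning and averaging,

$$\frac1b\sum_j\Pr(O_j)\le\frac2a+\delta.$$

Finally, put $\hat s=\operatorname{sign}(\bar s_j)\mathbb 1_{O_j^c}$. Under the earlier conditioning and given $i_j=i$, this variable is $\mathcal T_i$-measurable. The laws $P_{i,+}$ and $P_{i,-}$ are within $2\delta$ on $\mathcal T_i$, so $\mathbb E[s_j\hat s]\le2\delta$. Therefore

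$$\mathbb E|\bar s_j|=\mathbb E[s_j\operatorname{sign}(\bar s_j)]\le2\delta+\Pr(O_j).\qquad\square$$

### C.3 The direction stays hidden

Write $\Lambda=D+\sqrt{\ell bD}/\epsilon+b/\epsilon^2$.

**Lemma 3.** *For every $\delta_0>0$ there is $c>0$ such that $n\le c\sigma^2\Lambda$ implies $\mathbb E\|\mathbb E[v\mid\mathcal F]\|^2\le\delta_0$.*

**Proof.** Since $\epsilon\le1/k$ and $b\le D$, we have $\lambda\le3c$. Let $n_j$ count the requests to $(j,i_j)$, and let $Y_j$ be the sum of their answers.

Given $\mathcal F$ and all signs, $s_jw_{j,i_j}$ is Gaussian with covariance $I_r/(r(1+\lambda+\nu n_j))$. Its mean is $\alpha_j+s_j\gamma_j$, where

$$\alpha_j=\frac{\lambda H_j}{1+\lambda+\nu n_j},\qquad\gamma_j=\frac{\nu Y_j}{1+\lambda+\nu n_j}.$$

Suppose first that $n\le3c\sigma^2D$. Revealing the signs can only increase the second moment of the conditional mean. Hence

$$\mathbb E\|\mathbb E[v\mid\mathcal F]\|^2\le\frac1b\sum_j\mathbb E\Big[1-\frac1{1+\lambda+\nu n_j}\Big]\le\lambda+\frac{\nu n}b\le6c.$$

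Otherwise $n\le3c\sigma^2\max\{\sqrt{\ell bD}/\epsilon,\ b/\epsilon^2\}$, and Lemma 2 applies. Block $j$ of $\mathbb E[v\mid\mathcal F]$ is $b^{-1/2}(\alpha_j+\bar s_j\gamma_j)$.

From $\|\alpha_j\|\le\frac\lambda{1+\lambda}\|H_j\|$ we get $\mathbb E\|\alpha_j\|^2\le\lambda$ and $\mathbb E\|\alpha_j\|^4\le3$. Conditional Jensen gives $\mathbb E\|\alpha_j+s_j\gamma_j\|^4\le3$, so $\mathbb E\|\gamma_j\|^4\le48$. By Cauchy–Schwarz,

$$\mathbb E\|\mathbb E[v\mid\mathcal F]\|^2\le2\lambda+14\Big(\frac1b\sum_j\mathbb E|\bar s_j|\Big)^{1/2}.$$

Both terms are small when $c$ is small. $\square$

**Lemma 4.** *For every $c_0\in(0,1)$ there are constants $c,C'$ with the following property. Suppose $n\le c\sigma^2\Lambda$, $b\ge C'\log(n+2)$ and $r\ge C'\log(kd)$. If the player names $n+1$ vectors $u$ of norm at most one, then*

$$\Pr\big(\max_u|\langle u,v\rangle|>c_0\ \big|\ \mathcal E\big)\le\tfrac14.$$

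**Proof.** Obtain $\tilde v$ from $v$ by setting to zero each block with $\|w_{j,i_j}\|>2$. Then $\tilde v=v$ on $\mathcal E$, and $\mathbb E\|v-\tilde v\|^2$ is exponentially small in $r$. By Lemma 3 and Markov's inequality, $\|\mathbb E[\tilde v\mid\mathcal F]\|\le c_0/2$ except with probability $1/16$.

Given $\mathcal F$, the named vectors are fixed. The blocks of $\tilde v$ are independent and have norm at most $2/\sqrt b$. By Hoeffding's inequality, the probability that some $\langle u,\tilde v\rangle$ is more than $c_0/2$ from its conditional mean is at most

$$2(n+1)e^{-c_0^2b/32}\le\tfrac1{16}.$$

Add the two probabilities and divide by $\Pr(\mathcal E)\ge1/2$. $\square$

### C.4 The bank and curator class

Let $\mu$ be uniform on triples $x=(j,i,s)$, with $j\le b$, $i\le\ell$ and $s=\pm1$. Besides $\mathbf 1$, the class $\mathcal P$ contains every curator that chooses one pair $(i,s)$ in each block and gives it probability $1/b$. These densities are at most $2\ell\le k$, and $|\mathcal P|\le k^b+1\le e^m$.

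Let $\iota_j$ embed $\mathbb R^r$ as block $j$, and define

$$\xi_x=s\sqrt b\;\iota_j(w_{j,i}+\sigma Z).\tag{7}$$

This vector has mean zero under $\mu$. Its mean under the curator that chooses the pairs $(i_j,s_j)$ is $v$.

**Lemma 5.** *Suppose $\mathcal E$ holds and*

$$G=\nabla J+c_1(\sigma MZ'+\xi_x),$$

*where $M$ has $D$ columns and norm at most an absolute constant. Let $\xi_x$ be either (7) or $su$ for a vector $u$ with $\|u\|\le2$. Then Assumption 2 holds for a small enough absolute $c_1>0$.*

**Proof.** Consider (7), with a curator $p$ that chooses $(i'_j,s'_j)$. Then $\zeta_p=c_1b^{-1/2}(s'_jw_{j,i'_j})_{j\le b}$, which has norm at most $2c_1$.

The second moment of $\xi_x$ under $p$ is block diagonal, with blocks $w_{j,i'_j}w_{j,i'_j}^\top+\sigma^2I_r$. Its norm is at most $5\sigma^2$ and its trace is at most $5\sigma^2d$. The same bounds hold under $\mathbf 1$ by averaging. The independent term $\sigma MZ'$ adds $O(\sigma^2)$ to the norm and $O(\sigma^2d)$ to the trace.

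Finally,

$$\langle\xi_x,\zeta_p\rangle=c_1ss'_j\langle w_{j,i}+\sigma Z,\ w_{j,i'_j}\rangle.$$

Under $\mu$ this is a bounded symmetric variable plus a conditionally Gaussian one of variance $O(\sigma^2)$. Together with the Gaussian term, this gives (c). For $\xi_x=su$, all three parts follow directly from $\|u\|\le2$. $\square$

### C.5 Proof of Theorem 3(a)

Draw the game conditioned on $\mathcal E$. At the given policy, set $\nabla J=c_1\epsilon v$ and use Lemma 5 with $M=I$ and (7). Then $\|\nabla J\|^2\le1/k$, and each rollout can be computed from one round of the game.

The best curator has $X\ge\frac34c_1^2\epsilon$. For the output $\hat p$, let $\omega_j$ be the probability it gives $(j,i_j,+)$ minus the probability it gives $(j,i_j,-)$. Then $\omega_j$ is $\mathcal F$-measurable and $|\omega_j|\le k/(2\ell b)\le2/b$. On $\mathcal E$,

$$X(\hat p)\le c_1^2\epsilon\big(Y+\tfrac14\big),\qquad Y=\sum_j\omega_js_j\in[-1,1].$$

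Without conditioning on $\mathcal E$, we have $\mathbb EY\le\frac2b\sum_j\mathbb E|\bar s_j|$. Lemma 2 and the bound on $\Pr(\mathcal E^c)$ therefore give $\mathbb E[Y\mid\mathcal E]\le1/4$.

The expected loss in utility is at least $c_1^2\epsilon/4$. Some instance attains at least this average. $\square$

## Appendix D: End-to-end lower bounds

### D.1 A chain of hidden directions

Draw $R$ independent games, each conditioned on its event $\mathcal E$. Their directions $v_1,\dots,v_R$ satisfy $3/4\le\|v_\tau\|^2\le5/4$. Fix the following smooth functions.

- $\Psi:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\Phi\ge0$ is nondecreasing, is constant on each side of $[-2,2]$, and has $\Phi'=8$ on $[-1,1]$.
- $\rho(y)=y\,\chi(\|y\|^2/\Gamma^2)$, where $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and equals $0$ on $[4,\infty)$.

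Thus $\rho(y)=y$ for $\|y\|\le\Gamma$, and $\|\rho\|\le2\Gamma$. For $\Gamma\ge1$, the first two derivatives of $\rho$ are bounded independently of $\Gamma$ and $D$.

For $\theta=(\theta_1,\dots,\theta_R)\in(\mathbb R^D)^R$, put $z_0=1$ and $z_\tau=\langle v_\tau,\rho(\theta_\tau)\rangle$. Define

$$F(\theta)=-\tfrac12\|\theta\|^2+\sum_{\tau=1}^R\Psi(z_{\tau-1})\Phi(z_\tau).$$

Each block of the gradient of the sum has norm at most an absolute constant $C_1$. Take $\Gamma=C_1+1$. The Hessian of $F$ is block tridiagonal with bounded blocks, so $F$ is $C_F$-smooth for an absolute $C_F$. Also $\sup F-F(0)\le R\sup\Phi$.

Define the **stage** of $\theta$ as

$$\tau(\theta)=1+\max\{\tau\ge0:|z_\tau|>1/2\}.$$

Suppose $\tau(\theta)=\tau\le R$. The terms of the sum after the $\tau$-th have zero gradient, and $\Phi$ is affine near $z_\tau$. Therefore

$$\nabla F(\theta)=f+Mv_\tau,\tag{8}$$

where $f$ and $M$ depend only on $\theta$ and $v_1,\dots,v_{\tau-1}$. The norm of $M$ is at most an absolute constant.

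At such a point we choose an ascent direction $u$, supported on one block.

1. If some $\|\theta_{\tau'}\|>\Gamma$, take $u=-\theta_{\tau'}/\|\theta_{\tau'}\|$ for the first such block.
2. Otherwise, if some $\tau'<\tau$ has $z_{\tau'}<1$, take $u=v_{\tau'}$ for the first such block.
3. Otherwise, take $u=v_\tau$.

In every case $\langle u,\nabla F\rangle\ge1$. In case 1 this follows from $\Gamma-C_1=1$. In cases 2 and 3, let $\tau'$ be the first index with $z_{\tau'}<1$. Then $\Psi(z_{\tau'-1})=1$, and

$$\langle u,\nabla F\rangle\ge-z_{\tau'}+\tfrac34\Phi'(z_{\tau'})\ge1.$$

Which case applies depends only on $\theta$ and $v_1,\dots,v_{\tau-1}$. The same is true of $u$ in cases 1 and 2.

Now rescale. With $\omega=c_1\epsilon C_F/L$, put $J(\theta)=c_1\epsilon\omega F(\theta/\omega)$ and start at the origin. Assumption 1 holds with $R=\lfloor c_2L\Delta/\epsilon^2\rfloor\ge1$, for a small absolute $c_2$. Below, all quantities attached to $F$ are evaluated at the rescaled point.

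### D.2 Proof of Theorem 3(b)

**The oracle.** At stage $\tau\le R$, a rollout on $x=(j,i,s)$ returns

$$G=c_1\big[\epsilon f+M(\epsilon v_\tau+\sigma Z')+\xi_x\big].\tag{9}$$

In cases 1 and 2, take $\xi_x=su$. In case 3, take (7) from game $\tau$, placed in block $\tau$. At stage $R+1$, return the exact gradient.

By (8) and Lemma 5, Assumption 2 holds. At every point of stage at most $R$, some curator has $\zeta_p=c_1u$. Hence $\operatorname{Gap}\ge c_1^2\epsilon$ at all these points.

**An idealized run.** Treat the algorithm's output as a final query. Keep a *level*, initially $1$. At level $\tau$, compute the stage of a query while ignoring $z_{\tau'}$ for $\tau'>\tau$. Raise the level if this stage is $\tau+1$, and then answer by the rule for the computed stage.

Each answer given at level $\tau$ can be computed from the hidden variables of earlier games and one round of game $\tau$. In particular, queries made at level $\tau$ do not depend on later games.

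The idealized and real runs agree unless a query at level $\tau$ has $|z_{\tau'}|>1/2$ for some $\tau'>\tau$. Put $c_0=1/(4\Gamma)$. Before conditioning on $\mathcal E$, each direction has law $N(0,I_D/D)$. With $N$ rollouts, the probability of disagreement is therefore at most

$$4R(N+1)e^{-c_0^2D/2}\le\tfrac16.$$

Here we used $R,N\le Q$ and $D\ge b\ge(C/4)\log Q$.

**Counting rollouts.** Let $n=\lfloor c\sigma^2\Lambda\rfloor$, with $c$ from Lemma 4. The hypotheses of Theorem 3(b) imply the other conditions of that lemma.

When level $\tau$ is entered, game $\tau$ is independent of the past. To leave this level, the algorithm must name a vector $\rho(\theta_\tau)/(2\Gamma)$ whose inner product with $v_\tau$ exceeds $c_0$ in absolute value. Call a level *short* if it is left after at most $n$ answers. By Lemma 4, each level is short with probability at most $1/4$.

If $N\le Rn/2$, passing all $R$ levels requires at least $R/2$ short levels. By Markov's inequality, this has probability at most $1/2$. So with probability at least $1/3$, the real output has stage at most $R$ and gap at least $c_1^2\epsilon$.

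The quantity $Rn/2$ is at least a constant times the bound in the theorem. Averaging over the games gives a fixed hard instance. $\square$

### D.3 Proof of Theorem 4

Use the same chain with $D=\lfloor d\rfloor$. Draw each $v_\tau$ from $N(0,I_D/D)$, conditioned on $3/4\le\|v_\tau\|^2\le5/4$. Let $\mu=N(0,1)$ and $\mathcal P=\{\mathbf 1,p_+\}$, where $p_+(x)=2\cdot\mathbb 1\{x>0\}$.

In cases 1 and 2, use (9) with $\xi_x=xu$ and an independent $Z'$. In case 3, $M$ is eight times the embedding of block $\tau$. There, use (9) with $\xi_x=0$ and

$$Z'=\frac{x}{2\sigma}\,v_\tau+\Big(I-\frac{v_\tau v_\tau^\top}{4\sigma^2}\Big)^{1/2}Z'',$$

where $Z''$ is an independent standard Gaussian vector. At stage $R+1$, return the exact gradient.

Under $\mu$, the noise is centered Gaussian, with covariance of norm $O(c_1^2\sigma^2)$ and trace $O(c_1^2\sigma^2d)$. Under $p_+$, second moments at most double. At stages up to $R$, the vector $\zeta_{p_+}$ equals $c_1\sqrt{2/\pi}\,u$ or four times this. Assumption 2 therefore holds for small $c_1$.

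Moreover, $X_\theta(p_+)\ge c_1^2\epsilon\sqrt{2/\pi}$ at stages up to $R$, and $X_\theta(p_+)=0$ at stage $R+1$. So $p_+$ is best everywhere.

When $x$ is hidden, $Z'$ is standard Gaussian and independent of $v_\tau$. A blind algorithm can therefore be simulated from the observations $\epsilon v_\tau+\sigma Z'$ alone.

Under the unconditioned prior, $n$ such observations leave a Gaussian posterior with covariance at most $I_D/D$. Its mean has expected squared norm at most $\lambda=n\epsilon^2/(\sigma^2D)$. The probability that one of $n+1$ guesses has inner product above $c_0$ in absolute value is then at most

$$\frac{4\lambda}{c_0^2}+2(n+1)e^{-c_0^2D/8}.$$

This is at most $1/8$ for $n=\lfloor c\sigma^2D/\epsilon^2\rfloor$, and conditioning on the norm at most doubles it. The conclusion of Lemma 4 thus holds with this $n$. Since $D\ge(C/2)\log Q$, the argument of Section D.2 gives the lower bound $Rn/2=\Omega(Q)$. $\square$
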